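\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\est}{\mathrm{est}}

\title{Approximation Schemes with Optimal Exponents\\
for Minimizing Envy in House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider giving one house each to $n$ agents out of $m\ge n$ houses, where
the envy of an agent is the number of agents whose house she prefers to her own.
We give an approximation scheme for arbitrary preferences and for every
objective that is a sum of monotone functions of the agents' houses and envy.
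For each fixed $\eps>0$, it finds in polynomial time an allocation that attains
the optimal value once every agent disregards $\eps n$ of the agents she envies.
In particular, the maximum envy can be minimized up to an additive $\eps n$ in
time $m^{O(\eps^{-2}\log(1/\eps))}$. The total envy can be minimized up to an
additive $\eps n^2$ in time $f(\eps)\,m^{O(\eps^{-2})}$. Assuming Gap-ETH, both
exponents are optimal up to constant factors, already for strict rankings. For
binary valuations, both approximations take time $2^{O(\eps^{-4})}m^{O(1)}$.
We also show that exact optimization of all these objectives is fixed-parameter
tractable in the number of agents.
\end{abstract}

\section{Introduction}

In \emph{house allocation}, each of $n$ agents must receive one of $m\ge n$
houses, and no house may be shared. An agent \emph{envies} another if she
strictly prefers the other's house. Gan, Suksompong and Voudouris~\cite{GSV}
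showed how to find an envy-free allocation in polynomial time when there is one.
For the remaining instances, Madathil, Misra and Sethia~\cite{MMS} proposed to
count the agents that each agent envies, and to minimize the number of envious
agents, the maximum envy or the total envy. These problems are called
\textsc{Optimal}, \textsc{Egalitarian} and \textsc{Utilitarian House Allocation}
(OHA, EHA and UHA).

When $m=n$, all three reduce to matching problems. When $m>n$, we must also
decide which houses stay empty, and this decision can move envy across its
entire range. Suppose that there are $2n$ houses and that agent $a_i$ ranks them
as follows:
\[
a_i:\quad h_1\succ h_2\succ\dots\succ h_n\succ g_i\succ\text{the rest}.
\]
Every Pareto optimal allocation has maximum envy $n-1$ and total envy
$\binom n2$. If $h_1,\dots,h_n$ stay empty, nobody needs to be envious.

The known algorithms for $m>n$ restrict the preferences, bound a parameter, or
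search only among efficient allocations~\cite{MMS,HKR,HRS}. The results for
unrestricted instances are negative~\cite{KMS,MMS}. This leaves a basic question:
\emph{on an arbitrary instance, how close to the least possible envy can an
efficient algorithm get?}

\paragraph*{Our Contributions.}
We show that the envy of every agent can be brought within $\eps n$ of its level
in an optimal allocation, for any fixed $\eps>0$. Under the Gap Exponential Time
Hypothesis (Gap-ETH), we also determine the running time that this accuracy
requires for EHA and for UHA. Table~\ref{tab} lists these results. All our
algorithms are deterministic.

\textbf{Algorithmic Results.}
Let each agent have a payoff that depends on her house and her envy, and that
does not fall when the house improves or the envy drops. Our main theorem
(Theorem~\ref{thm:main}) finds an allocation whose total payoff is at least the
optimum, provided that each agent's envy is first reduced by $\lfloor\eps n\rfloor$.
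There is no further loss in the objective, and $m$ may be arbitrarily larger
than $n$. The theorem covers the three measures above, weighted sums of them
over the agents, and welfare under individual limits on envy.

For total envy, a simpler algorithm saves a logarithmic factor in the exponent
(Theorem~\ref{thm:uha}). For binary valuations, the exponents for EHA and UHA do
not depend on $\eps$ (Theorems~\ref{thm:ehabin} and~\ref{thm:uhabin}). We also
optimize any such payoff exactly in $2^{O(n^2)}$ times polynomial time
(Theorem~\ref{thm:fpt}). In~\cite{MMS}, tractability in the parameter $n$ was
established for binary valuations only.

\textbf{Hardness Results.}
Assuming Gap-ETH, the exponent $\eps^{-2}\log(1/\eps)$ for EHA and the exponent
$\eps^{-2}$ for UHA are optimal up to constant factors, even for strict rankings
(Theorems~\ref{thm:ehalb} and~\ref{thm:uhalb}). So the logarithm reflects a real
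difference between the two measures. It also follows that no polynomial-time
algorithm has error $o(n)$ for EHA or $o(n^2)$ for UHA.

Two short reductions explain the form of our guarantees. Unless
$\mathrm P=\mathrm{NP}$, neither EHA nor UHA has a multiplicative
$n^{1-\delta}$-approximation for any $\delta>0$, even for binary valuations
(Proposition~\ref{prop:mult}), and OHA has no additive approximation scheme, even
for strict rankings (Proposition~\ref{prop:oha}).

\textbf{Price of Fairness.}
For fixed $\eps$, we compute in polynomial time a list of $n$ allocations that
traces the trade-off between welfare and maximum envy. For every allocation,
some member of the list has at least its welfare and exceeds its maximum envy by
at most $\eps n$ (Corollary~\ref{cor:welfare}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \textbf{Additive} & \textbf{Time for} & \textbf{Lower bound for}
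 & \textbf{Time for}\\[-4pt]
 & \textbf{error} & \textbf{any preferences} & \textbf{strict rankings}
 & \textbf{binary valuations}\\ \hline
EHA & $\eps n$ & $m^{O(\eps^{-2}\log(1/\eps))}$
 & $m^{\Omega(\eps^{-2}\log(1/\eps))}$ & $2^{O(\eps^{-4})}m^{O(1)}$\\ \hline
UHA & $\eps n^2$ & $f(\eps)\,m^{O(\eps^{-2})}$
 & $m^{\Omega(\eps^{-2})}$ & $2^{O(\eps^{-4})}m^{O(1)}$\\ \hline
\end{tabular}
\caption{Results for maximum and total envy. The lower bounds assume Gap-ETH and
hold for every sufficiently small fixed $\eps$.}
\label{tab}
\end{table}

\paragraph*{Related Work.}
Kamiyama, Manurangsi and Suksompong~\cite{KMS} proved OHA NP-hard for binary
valuations. Under the Small Set Expansion Hypothesis, they also showed that the
number of envy-free agents is hard to approximate. Madathil et al.~\cite{MMS}
proved EHA NP-hard, gave kernels and algorithms for extremal instances, and left
open the complexity of UHA and of OHA with strict rankings. Hosseini, Kumar and
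Roy~\cite{HKR} minimized envy among welfare-maximizing allocations. Hosseini, Roy
and Sethia~\cite{HRS} studied bounded reallocation, and solved OHA for
single-peaked and single-dipped rankings. We know of no earlier approximation
scheme for EHA or UHA.

Guessing a sample of the optimal solution and then solving a linear program is
the method of Arora, Karger and Karpinski~\cite{AKK}. Arora, Frieze and
Kaplan~\cite{AFK} applied it to quadratic assignment, of which total envy is an
example, and obtained a quasi-polynomial additive scheme. Dahan et
al.~\cite{DGNN} obtained polynomial time when the VC dimension is bounded, which
it need not be for us. A sample of constant size misjudges some agents, and this
is not acceptable for maximum envy or for exact payoffs. We get around this by
combining the sample with a weak regularity argument in the style
of~\cite{FK,TTV}, and by letting the misjudged agents move to empty houses.

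Our lower bounds exploit the fact that a sum of $K$ random signs has order
$\sqrt K$. Boucher, Lo and Lokshtanov~\cite{BLL} used random walks in a related
way to rule out an efficient approximation scheme for \textsc{Consensus Patterns}.

\paragraph*{Organization of the paper.}
Section~\ref{sec:tools} develops three tools, and Section~\ref{sec:main} treats
general payoffs. Sections~\ref{sec:oha}, \ref{sec:eha} and~\ref{sec:uha} cover
OHA, EHA and UHA. Section~\ref{sec:pof} concerns welfare.

\section{Preliminaries}

An instance $\I$ consists of a set $A$ of $n$ agents, a set $H$ of $m\ge n$
houses, and a weak order $\succeq_a$ on $H$ for each $a\in A$. An allocation is
an injection $\Phi:A\to H$. Throughout, $\eps\in(0,1/2]$ is rational. For
$y\in\mathbb R^H$ and $U\subseteq H$, we write $y(U)=\sum_{h\in U}y_h$.

\paragraph*{Envy.}
The sets $B_a(h)=\{g\in H:g\succ_a h\}$ are the \emph{upper sets} of $a$. They
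form a chain that includes the empty set. The envy of $a$ under $\Phi$ is
\[
\kappa_\Phi(a)=|B_a(\Phi(a))\cap\Phi(A)|.
\]
We call the pair $(a,h)$ and the set $B_a(h)$ \emph{short} if $|B_a(h)|<n$, and
\emph{long} otherwise. There are at most $n^2$ distinct short sets.

\paragraph*{Optimization Objectives.}
As in~\cite{MMS}, $\kappa^\#(\Phi)$, $\kappa^\dagger(\Phi)$ and
$\kappa^\star(\Phi)$ denote the number of envious agents, the maximum envy and
the total envy. Their minima are $\kappa^\#(\I)$, $\kappa^\dagger(\I)$ and
$\kappa^\star(\I)$.

A \emph{monotone payoff} for $a$ is a function
$w_a:H\times\{0,\dots,n\}\to\mathbb Q\cup\{-\infty\}$ such that
$w_a(h,k)\ge w_a(h',k')$ whenever $h\succeq_a h'$ and $k\le k'$. For an integer
$\Delta\ge0$, put
\[
w^\Delta(\Phi)=\sum_{a\in A}w_a\bigl(\Phi(a),\max\{0,\kappa_\Phi(a)-\Delta\}\bigr),
\qquad w(\Phi)=w^0(\Phi).
\]
\begin{framed}\noindent
\textsc{Monotone House Allocation}\\
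\textbf{Input:} An instance and a table of monotone payoffs, of total length $|\I|$.\\
\textbf{Task:} Find an allocation $\Phi$ that maximizes $w(\Phi)$.
\end{framed}

\paragraph*{Binary Preferences.}
Here each agent $a$ likes a set $\cP(a)$ of houses, and is indifferent within
$\cP(a)$ and within its complement. She is \emph{satisfied} if she holds a house
that she likes. We write $\cP(Z)=\bigcup_{a\in Z}\cP(a)$.

\begin{proposition}[\cite{MMS}]\label{prop:kernel}
For binary valuations, one can in polynomial time either find an envy-free
allocation, or reduce the instance to one with $m\le2n$ by deleting agents and
houses. The reduction preserves $\kappa^\dagger(\I)$ and $\kappa^\star(\I)$, and
allocations of the reduced instance extend to the original one with no additional
envy. Moreover, EHA and UHA can be solved in time $2^m m^{O(1)}$.
\end{proposition}

\paragraph*{Sampling.}
Let $R$ be a sequence of $q$ houses, and put
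$\est_R(a,h)=\frac nq\,|\{i:R_i\in B_a(h)\}|$. Suppose that the entries of $R$
are drawn independently and uniformly from a set $S$ of $n$ houses. The upper
sets of an agent $a$ form a chain, so the Dvoretzky--Kiefer--Wolfowitz
inequality~\cite{Massart} gives, for every $\xi>0$,
\begin{equation}\label{eq:dkw}
\Pr\Bigl[\max_h\bigl|\est_R(a,h)-|S\cap B_a(h)|\bigr|>\xi n\Bigr]\le2e^{-2q\xi^2}.
\end{equation}

\paragraph*{Gap-ETH.}
This hypothesis~\cite{Dinur,MR} asserts that for some $\delta_0,\xi_0>0$, no
$O(2^{\delta_0N})$-time algorithm distinguishes satisfiable 3-CNF formulas with
$N$ clauses from those in which every assignment violates at least $\xi_0N$
clauses. One may assume that each variable occurs in at most $d_0$ clauses, for
a constant $d_0$~\cite{PY,Manurangsi}.

\section{Relocation, Sketching and Rounding}\label{sec:tools}

The first tool lets a few agents move to short pairs at little cost to the others.

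\begin{lemma}[Relocation]\label{lem:move}
Given an allocation $\Phi$ and a set $A'\subseteq A$, one can compute in
polynomial time an allocation $\Phi'$ that agrees with $\Phi$ outside $A'$ and
has $|\Phi'(A)\setminus\Phi(A)|\le|A'|$, such that for every $a\in A'$ the pair
$(a,\Phi'(a))$ is short and $\Phi'(a)\succeq_a\Phi(a)$.
\end{lemma}

\begin{proof}
One at a time, each $a\in A'$ takes a favorite among the houses not held by other
agents. Her own house is one of the options. At that moment, every house that
she prefers to her choice is held by one of the other $n-1$ agents, so the pair
is short. Being short does not depend on the allocation, so later moves do not
affect this.
\end{proof}

The second tool summarizes the unknown set of allocated houses. Fix a rational
$\eta\in(0,1)$ and let $q=\lceil\frac12\eta^{-2}\ln(2/\eta^2)\rceil$. A
\emph{sketch} is a pair $(z,R)$, where $R$ is a sequence of $q$ houses and $z$ is
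a sum of at most $\eta^{-2}$ vectors of the form $\pm\eta\mathbf 1_B$ with $B$
short. A sketch defines $\est(a,h)=z(B_a(h))$ for short pairs and
$\est(a,h)=\est_R(a,h)$ for long pairs. There are at most
$(2n^2+1)^{\eta^{-2}}m^q$ sketches.

\begin{lemma}[Sketching]\label{lem:sketch}
For every set $S$ of $n$ houses, there are a sketch and a set $A_0$ of at most
$\eta^2n$ agents such that $\bigl|\est(a,h)-|S\cap B_a(h)|\bigr|\le\eta n$
whenever $(a,h)$ is short or $a\notin A_0$.
\end{lemma}

\begin{proof}
Start with $z=0$. While some short set $B$ has
$|\langle\mathbf 1_S-z,\mathbf 1_B\rangle|>\eta n$, add $\pm\eta\mathbf 1_B$ to
$z$, with the sign of this inner product. Each step lowers
$\|\mathbf 1_S-z\|_2^2$ by more than $2\eta^2n-\eta^2|B|\ge\eta^2n$. The initial
value is $n$, so there are at most $\eta^{-2}$ steps.

Next, draw $R$ at random from $S$. By~\eqref{eq:dkw}, each agent has an estimate
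$\est_R(a,h)$ with error above $\eta n$ with probability at most $\eta^2$. Hence
for some $R$ there are at most $\eta^2n$ such agents, and these form $A_0$.
\end{proof}

A \emph{fractional allocation} is a nonnegative $x\in\mathbb Q^{A\times H}$ with
$\sum_hx_{ah}=1$ for all $a$, whose \emph{loads} $y_h=\sum_ax_{ah}$ are at most
$1$. The third tool rounds it by the classical bit-by-bit method~\cite{LSV}.

\begin{lemma}[Rounding]\label{lem:round}
There is a function $\rho(n)=O(\sqrt{n\log(2n)})$ with the following property.
Given a fractional allocation $x$ with loads $y$, and rational weights $c$ on its
support, one can compute in polynomial time an allocation $\Phi$ within that
support such that $\sum_ac_{a\Phi(a)}\ge c\cdot x$ and
\[
|\Phi(A)\cap B_a(h)|\le y(B_a(h))+\rho(n)\qquad\text{for all $a$ and $h$.}
\]
\end{lemma}

\begin{proof}
For each agent and each $j\in\{0,\dots,n\}$, take her largest upper set $U$ with
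$y(U)\le j$. Let $\mathcal U$ be the family of these at most $n(n+1)$ sets.
Every upper set $B$ lies in some $U\in\mathcal U$ with $y(U)\le y(B)+1$. So it
suffices to control the loads of the sets in $\mathcal U$.

Let $p=\lceil\log_2(nm)\rceil$. Consider the matrices that lie between
$\lfloor2^px\rfloor$ and $\lceil2^px\rceil$, have row sums $2^p$, and have column
sums at most $2^p$. They form an integral polytope that contains $2^px$. Take a
vertex of maximum weight, divide it by $2^p$, and use it in place of $x$. This
does not lower $c\cdot x$, and it changes the load of any set by at most $1$.

For $i=p,\dots,1$, suppose that $2^ix$ is integral. Form the bipartite graph of
the pairs $(a,h)$ for which $2^ix_{ah}$ is odd. It has at most $2^in$ edges, and
every agent has even degree. Split its edges into cycles and paths, so that each
vertex of odd degree ends exactly one path and no other vertex ends a path. The
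ends are houses, so every part has even length. Let $v_j$ be a vector that
alternates between $+1$ and $-1$ along the $j$th part.

For any signs $\sigma_j$, the point $x+2^{-i}\sum_j\sigma_jv_j$ is a fractional
allocation whose entries are multiples of $2^{-(i-1)}$. Indeed, row sums do not
change. The load of a house $h$ changes only if $2^iy_h$ is odd, in which case
$y_h\le1-2^{-i}$ and the change is $\pm2^{-i}$.

Each $v_j$ contributes $0$ or $\pm1$ to the load of a set $U$. By Hoeffding's
inequality and the method of conditional expectations~\cite{AS}, we can compute
signs whose total contribution to every $U\in\mathcal U$ has absolute value
$O(\sqrt{2^in\log(2n)})$. Negating all the signs keeps this bound, and one of the
two choices does not lower $c\cdot x$. We make that choice.

After the last round $x$ is integral, and its support has never grown. The load
of each $U\in\mathcal U$ has changed by at most
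$1+\sum_{i\ge1}2^{-i/2}\,O(\sqrt{n\log(2n)})$.
\end{proof}

\section{Monotone House Allocation}\label{sec:main}

\subsection{An Approximation Scheme}

\begin{theorem}\label{thm:main}
Given an instance of \textsc{Monotone House Allocation} and $\eps$, one can
compute in time $m^{O(\eps^{-2}\log(1/\eps))}|\I|^{O(1)}$ an allocation $\Phi$
such that
\[
w^{\lfloor\eps n\rfloor}(\Phi)\ge\max_\Psi w(\Psi).
\]
\end{theorem}

\begin{proof}
Let $\eta=\eps/6$. If $\rho(n)>\eta n$, then $n=O(\eps^{-2}\log(1/\eps))$, and we
try all of the at most $m^n$ allocations. So assume that $\rho(n)\le\eta n$. We
may also assume that the optimum is finite.

\textbf{Algorithm.}
We go through all sketches. For each one, define the \emph{labels}
\[
\ell(a,h)=\max_{g\succeq_a h}\lceil\est(a,g)-\eta n\rceil,
\]
truncated to $\{0,\dots,n\}$. Note that $g\succeq_ah$ implies
$\ell(a,g)\le\ell(a,h)$. Let $c_{ah}=w_a(h,\ell(a,h))$. We maximize $c\cdot x$
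over the fractional allocations $x$ that avoid the pairs with $c_{ah}=-\infty$,
and over $e\in\mathbb Q^A_{\ge0}$, subject to
\begin{align*}
y(B_a(h))&\le\ell(a,h)+3\eta n&&\text{for all short $(a,h)$,}\\
y(B_a(h))&\le\ell(a,h)+3\eta n+ne_a&&\text{for all long $(a,h)$,}\\
\textstyle\sum_ae_a&\le\eta^2n.
\end{align*}
If this linear program is feasible, we round an optimal solution to an allocation
$\Phi_1$ by Lemma~\ref{lem:round}. We then relocate the agents in
$A_1=\{a:e_a>\eta\}$ by Lemma~\ref{lem:move}, which gives an allocation $\Phi$.
Over all sketches, we return the $\Phi$ with the largest value of
$w^{\lfloor\eps n\rfloor}$. The number of sketches gives the stated running time.

\textbf{Correctness.} The theorem follows from the next two claims.

\begin{claim}
For some sketch, the program has value at least $\max_\Psi w(\Psi)$.
\end{claim}

\begin{proof}
Let $\Psi$ be optimal and $S=\Psi(A)$. Take the sketch and the set $A_0$ from
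Lemma~\ref{lem:sketch}. Call $(a,h)$ \emph{accurate} if it is short or
$a\notin A_0$. If $(a,h)$ is accurate, then so is $(a,g)$ for every
$g\succeq_ah$. Therefore accurate pairs satisfy
\begin{equation}\label{eq:label}
|S\cap B_a(h)|-2\eta n\le\ell(a,h)\le|S\cap B_a(h)|.
\end{equation}
Obtain $\Psi'$ from $\Psi$ by relocating $A_0$. Let $x$ be the indicator of
$\Psi'$, and let $e=\mathbf 1_{A_0}$.

Every set $B$ has $y(B)\le|S\cap B|+\eta^2n$, so~\eqref{eq:label} gives the
constraints for accurate pairs. The remaining pairs are long and have $e_a=1$,
so their constraints hold because $y(H)=n$.

Each pair $(a,\Psi'(a))$ is accurate, and $\Psi'(a)\succeq_a\Psi(a)$. Hence
\[
\ell(a,\Psi'(a))\le|S\cap B_a(\Psi'(a))|\le|S\cap B_a(\Psi(a))|=\kappa_\Psi(a).
\]
By monotonicity, $c_{a\Psi'(a)}\ge w_a(\Psi(a),\kappa_\Psi(a))>-\infty$. So
$(x,e)$ is feasible and has value at least $w(\Psi)$.
\end{proof}

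\begin{claim}
For every sketch with a feasible program, $w^{\lfloor\eps n\rfloor}(\Phi)$ is at
least the value of the program.
\end{claim}

\begin{proof}
We have $|A_1|\le\eta n$. Fix an agent $a$ and let $B=B_a(\Phi(a))$. Either
$(a,\Phi(a))$ is short or $e_a\le\eta$. In both cases
$y(B)\le\ell(a,\Phi(a))+4\eta n$. Thus
\[
\kappa_\Phi(a)\le|\Phi_1(A)\cap B|+|A_1|\le y(B)+2\eta n\le\ell(a,\Phi(a))+\eps n.
\]
Envy and labels are integers, and $\Phi(a)\succeq_a\Phi_1(a)$. It follows that
\[
\max\{0,\kappa_\Phi(a)-\lfloor\eps n\rfloor\}\le\ell(a,\Phi(a))\le\ell(a,\Phi_1(a)).
\]
So $a$ contributes at least $c_{a\Phi_1(a)}$ to $w^{\lfloor\eps n\rfloor}(\Phi)$.
By Lemma~\ref{lem:round}, these terms add up to at least $c\cdot x$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Parameterized Results}

We combine color coding~\cite{AYZ} with a deletion rule in the spirit
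of~\cite{GSV}.

\begin{theorem}\label{thm:fpt}
\textsc{Monotone House Allocation}, and hence OHA, EHA and UHA, can be solved
exactly in time $2^{O(n^2)}|\I|^{O(1)}$.
\end{theorem}

\begin{proof}
By~\cite{NSS}, we can construct $2^{O(n)}\log m$ maps $H\to\{1,\dots,n\}$ such
that every set of $n$ houses is mapped bijectively by one of them. Composing
these with the $n!$ bijections onto $A$ gives a list of partitions
$(H_a)_{a\in A}$ of $H$. For every allocation $\Psi$, one of these partitions has
$\Psi(a)\in H_a$ for all $a$.

For each partition and each directed graph $D$ on $A$, we do the following. Give
each agent $a$ a favorite house $\Phi(a)$ in $H_a$. If $a$ envies $b$ and $(a,b)$
is not an arc of $D$, delete $\Phi(b)$ from $H_b$ and repeat. Stop when some
$H_a$ is empty, or when all envy is along arcs of $D$. In the latter case,
record $\Phi$. We return the best recorded allocation.

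Let $\Psi$ be optimal, let $D$ be its envy graph, and take a partition with
$\Psi(a)\in H_a$ for all $a$. No house of $\Psi$ is ever deleted. Indeed, the
first such deletion would have $\Psi(b)=\Phi(b)\succ_a\Phi(a)\succeq_a\Psi(a)$,
so $(a,b)$ would be an arc of $D$. This run therefore records an allocation with
$\Phi(a)\succeq_a\Psi(a)$ and $\kappa_\Phi(a)\le\kappa_\Psi(a)$ for all $a$. By
monotonicity, it is optimal. The payoffs that express the three problems are
given in the next three sections.
\end{proof}

\section{Optimal House Allocation}\label{sec:oha}

Apply Theorem~\ref{thm:main} with $w_a(h,0)=0$ and $w_a(h,k)=-1$ for $k\ge1$.

\begin{corollary}
One can compute in time $m^{O(\eps^{-2}\log(1/\eps))}$ an allocation in which at
most $\kappa^\#(\I)$ agents have envy above $\eps n$.
\end{corollary}

The slack cannot be moved from the amount of envy to the number of agents.

\begin{proposition}\label{prop:oha}
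For some $\eps>0$, it is NP-hard to approximate $\kappa^\#(\I)$ within an
additive $\eps n$, even for strict rankings.
\end{proposition}

\begin{proof}
For some $\xi>0$, it is NP-hard to approximate the independence number $\alpha$
of an $N$-vertex graph within an additive $\xi N$~\cite{PY,ALMSS}. For each
vertex $v$, create $N$ agents and a set $H_v$ of $N$ houses, so that $n=N^2$. Add
$n$ spare houses. The agents of $v$ rank the houses of the neighbors of $v$
first, then $H_v$, and then the rest. Their rankings are identical except within
$H_v$, where they have distinct favorites.

Given an independent set, assign its agents their favorites in their sets $H_v$,
and assign spare houses to all others. This yields $N\alpha$ envy-free agents.

Conversely, two envy-free agents of the same vertex $v$ must both hold houses of
$H_v$, since otherwise they would agree on which of their two houses is better.
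No house of a neighbor of $v$ is then allocated. So the vertices with at least
two envy-free agents are independent. Hence
$N\alpha\le n-\kappa^\#(\I)\le N\alpha+N$, and $\eps=\xi/2$ suffices.
\end{proof}

\section{Egalitarian House Allocation}\label{sec:eha}

\subsection{An Approximation Scheme for EHA}

For each $k<n$, apply Theorem~\ref{thm:main} with $w_a(h,j)=0$ for $j\le k$ and
$w_a(h,j)=-\infty$ for $j>k$. Keep the output with the least maximum envy.

\begin{corollary}\label{cor:eha}
One can compute in time $m^{O(\eps^{-2}\log(1/\eps))}$ an allocation $\Phi$ with
$\kappa^\dagger(\Phi)\le\kappa^\dagger(\I)+\eps n$.
\end{corollary}

\subsection{Hardness Results for EHA}

We first show why the error is additive.

\begin{proposition}\label{prop:mult}
For every $\delta>0$ and binary valuations, it is NP-hard to distinguish
instances with $\kappa^\star(\I)\le n^\delta$ from instances with
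$\kappa^\dagger(\I)\ge n^{1-\delta}$. Hence, for every $\delta>0$, EHA and UHA
are NP-hard to approximate within a factor $n^{1-\delta}$.
\end{proposition}

\begin{proof}
Take a \textsc{Set Cover} instance with $p$ elements, sets $S_1,\dots,S_N$ and
budget $k\le N$. Let $\nu\ge3$ be the total number of elements, sets and
incidences, and let $L=\nu^{\lceil3/\delta\rceil}$. A \emph{block} is a set of
houses together with equally many agents who like exactly these houses. Create:
\begin{itemize}
\item a block of size $L$ for each set, and an \emph{anchor} block of size $(k+1)L$;
\item for each incidence $e\in S_j$, a house $h_{ej}$ and an agent $b_{ej}$ who
likes $h_{ej}$ and the houses of block $j$;
\item for each element $e$, an agent $a_e$ who likes the anchor houses and all
the houses $h_{ej}$;
\item $p+kL$ dummy houses, which nobody likes.
\end{itemize}
Then $m-n=kL$ and $L\le n\le3\nu L$. So $p\le n^\delta$ and
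$L/(k+1)\ge n^{1-\delta}$.

\textbf{The forward direction.}
Given a cover by $k$ sets, leave their blocks empty and give dummy houses to the
agents of these blocks. For each $e$, choose a set $S_j\ni e$ in the cover, give
$h_{ej}$ to $a_e$, and give a dummy house to $b_{ej}$. Everyone else gets a house
of her own block or incidence. The total envy is $p$.

\textbf{The reverse direction.}
Suppose that the maximum envy is below $L/(k+1)$. Call a block \emph{sparse} if
fewer than $L/(k+1)$ of its houses are allocated. Only $kL$ houses are empty, so
the anchor is not sparse and at most $k$ blocks are. Every agent who likes the
houses of a non-sparse block must be satisfied. In particular, such a block is
filled by its own agents. Hence each $a_e$ holds some $h_{ej}$. Then block $j$ is
sparse, since otherwise $b_{ej}$ could not be satisfied. So the sparse blocks
form a cover.

The last statement follows from $\kappa^\dagger(\I)\le\kappa^\star(\I)$, after
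halving $\delta$.
\end{proof}

The rest of this subsection proves that the exponent in Corollary~\ref{cor:eha},
and thus in Theorem~\ref{thm:main}, is optimal.

\begin{theorem}\label{thm:ehalb}
Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed
$\eps$, no algorithm running in time $O(m^{c\,\eps^{-2}\ln(1/\eps)})$ finds an
allocation with $\kappa^\dagger(\Phi)\le\kappa^\dagger(\I)+\eps n$ for all
instances with strict rankings.
\end{theorem}

A \emph{$K$-system} consists of disjoint sets $V_1,V_2$ of $K$ vertices each, an
alphabet $\Sigma$ whose size $M\ge2K$ is a power of two, and a nonempty relation
$R_{uv}\subseteq\Sigma^2$ for each $(u,v)\in V_1\times V_2$. It is
\emph{satisfiable} if some labeling $V_1\cup V_2\to\Sigma$ satisfies all the
relations. It is \emph{$\gamma$-far} if every labeling violates at least
$\gamma K^2$ of them. The next lemma uses the standard device of grouping
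variables and clauses; compare~\cite{Manurangsi}.

\begin{lemma}\label{lem:csp}
Assume Gap-ETH. There are $c_1,\gamma\in(0,1)$ such that, for every sufficiently
large fixed $K$, no $O(M^{c_1K})$-time algorithm distinguishes satisfiable
$K$-systems from $\gamma$-far ones.
\end{lemma}

\begin{proof}
Take a formula with $N$ clauses, where $N$ is large compared with $K$. Split the
variables into $K$ groups of size at most $\lceil3N/K\rceil$, which form $V_2$.
The \emph{type} of a clause is the set of groups that it meets. There are at most
$K^3$ types. Spread the clauses of each type as evenly as possible over $K$
groups, which form $V_1$. Each $u\in V_1$ then has at most $N/K+K^3$ clauses. Of
these, at most $d_0\lceil3N/K\rceil/K+K^3\le4d_0N/K^2$ meet any given $v\in V_2$.

A label is a string of $\lceil4N/K\rceil$ bits, read as an assignment to the
variables that occur in the group. The relation $R_{uv}$ requires that the two
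assignments agree, and that the label of $u$ satisfies the clauses of $u$ that
meet $v$. If some relation is empty, the formula is unsatisfiable. If the formula
is satisfiable, so is the system.

Given any labeling, the labels of $V_2$ define an assignment. If it violates a
clause of $u$, then $R_{uv}$ is violated for some $v$ that the clause meets. So a
formula that always has $\xi_0N$ violated clauses gives a $\gamma$-far system
with $\gamma=\xi_0/(4d_0)$. Since $M\le2^{5N/K}$, we can take $c_1=\delta_0/5$.
\end{proof}

The idea of the reduction is as follows. The allocated houses will select a pair
from each relation many times over. Certain agents will envy a number of these
houses that behaves like a sum of random signs. If the selected labels are
consistent, this sum has a larger variance, so more of these agents have
unusually small envy.

\paragraph*{Parameters.}
Below, $K$ is larger than a suitable absolute constant. For an integer
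$\Lambda\ge1$, put
\[
t=\sqrt{\Lambda/(4K)},\qquad
\beta=\Pr\bigl[\mathrm{Bin}(2K,\tfrac12)\le(\tfrac12-t)2K\bigr].
\]
This is a deviation of $\sqrt{2\Lambda}$ standard deviations. By the normal
approximation to binomial tails~\cite[Section~VII.6]{Feller}, the ratio of
$\beta$ to the corresponding Gaussian tail tends to $1$ as $K\to\infty$,
uniformly for $1\le\Lambda\le\ln K$. That tail is $e^{-(1+o(1))\Lambda}$ as
$\Lambda\to\infty$. So there is an integer constant $\Lambda_0\ge1$ such that
\begin{equation}\label{eq:beta}
4/\beta\le e^{(1+\gamma/4)\Lambda}\qquad
\text{whenever }\Lambda_0\le\Lambda\le\tfrac18\ln K.
\end{equation}
Fix any $\Lambda$ in this range. Then $\beta\ge4K^{-1/4}$ and
$\frac12K^{-1/2}\le t\le\sqrt{(\ln K)/K}$.

\paragraph*{Tests.}
Identify $\Sigma$ with the field of order $M$, and let $2^j\in[K,2K)$. For
$\theta\in\Sigma$, let $\pi_\theta(\sigma)$ be the first $j$ bits of
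$\theta\sigma$. For uniform $\theta$, two distinct labels collide under
$\pi_\theta$ with probability $2^{-j}\le1/K$. A \emph{test} is a pair
$\omega=(\theta,f)$ with $f:(V_1\cup V_2)\times\{0,1\}^j\to\{-1,1\}$. It gives
each vertex and label the sign
$\varphi_\omega(v,\sigma)=f(v,\pi_\theta(\sigma))$. Let $\Omega$ be the set of
all tests, so that $|\Omega|\le M2^{4K^2}$. Put
\[
s=2K^2|\Omega|,\qquad b=\lfloor s(\tfrac12-t)^2\rfloor,\qquad\Gamma=\gamma st/10.
\]

\paragraph*{The construction.}
There are four kinds of agents.
\begin{itemize}
\item Each pair $(u,v)\in V_1\times V_2$ has $s/K^2$ \emph{owners}. Each such
owner $o$ has her own set $X_o$ of houses, one for every pair in $R_{uv}$. Let
$X=\bigcup_oX_o$. Let $U_\omega\subseteq X$ consist of the houses whose pair
$(\sigma,\tau)\in R_{uv}$ has
$\varphi_\omega(u,\sigma)=\varphi_\omega(v,\tau)=1$.
\item There are $K^2$ \emph{cohorts}, each with one \emph{tester} for every
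$\omega\in\Omega$. Each cohort contributes $(1-\beta)|\Omega|$ houses to a set
$E$ and $\beta|\Omega|$ houses to a set $C$. These numbers are integers. There
are $s/2$ testers in all, and $|C|=\beta s/2$.
\item There are $6s$ \emph{keepers} and a set $F$ of $6s$ houses. We fix
$F_0\subseteq F$ with $|F_0|=s-|E|-b$.
\item There are $6s$ \emph{guards} and a set $G$ of $6s$ houses.
\end{itemize}
Thus $n=27s/2$, and exactly $n-s$ houses lie outside $X$. The rankings are
\[
\begin{array}{ll}
\text{owner }o: & X_o\succ F\succ\text{the rest},\\
\text{tester for }\omega: & E\succ U_\omega\cup F_0\succ C\succ F\setminus F_0\succ\text{the rest},\\
\text{keeper}: & F\succ\text{the rest},\\
\text{guard}: & X\succ G\succ\text{the rest}.
\end{array}
\]
All guards rank $X$ in the same strict order. The guards have distinct favorites
in $G$, and the keepers have distinct favorites in $F$. Within $E$ and within
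$C$, a tester ranks the houses of her own cohort first. All other ties are broken
arbitrarily. For fixed $K$ we have $m=O(M^3)$, and the construction takes time
$O(M^{c_0})$ for an absolute constant $c_0$.

A \emph{selection} picks one house from each $X_o$. Given a selection, let
$Z_\omega$ be the number of its houses that lie in $U_\omega$.

\paragraph*{The forward direction.}

\begin{claim}\label{cl:yes}
If the system is satisfiable, then $\kappa^\dagger(\I)\le s+|\Omega|$ and
$\kappa^\star(\I)\le6s^2+|C|s+s|\Omega|/2$.
\end{claim}

\begin{proof}
Give the owners the selection defined by a satisfying labeling. Give the keepers
and the guards their favorites in $F$ and in $G$. Owners and keepers are then
envy-free, and each guard has envy $s$.

Under a uniform test, the signs of the $2K$ labeled vertices are independent and
uniform. So exactly $\beta|\Omega|$ tests give at most $(\frac12-t)2K$ positive
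signs. If such a test has $i_1$ positive signs in $V_1$ and $i_2$ in $V_2$, then
$Z_\omega=(s/K^2)i_1i_2\le s(\frac12-t)^2$, and so $Z_\omega\le b$.

In each cohort, give the testers for these tests the cohort's houses in $C$.
Their envy is at most $|E|+b+|F_0|+|\Omega|=s+|\Omega|$. Give the other testers
the cohort's houses in $E$. Their envy is at most $|\Omega|$.
\end{proof}

\paragraph*{The reverse direction.}
Suppose from now on that the system is $\gamma$-far.

\begin{claim}\label{cl:tail}
For every selection and every set $T$ of at least $|C|/2$ testers, the average of
$Z_\omega$ over $T$ is at least $b+\Gamma$.
\end{claim}

\begin{proof}
Choose a tester uniformly at random. Her test $\omega$ is uniform, and $T$ is an
event of probability at least $\beta/2$. Let $d(v,\sigma)$ be the number of
owners whose selected pair gives label $\sigma$ to vertex $v$. Then
$\sum_\sigma d(v,\sigma)=s/K$ for each $v$. Summing
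$\frac14(1+\varphi_\omega(u,\sigma))(1+\varphi_\omega(v,\tau))$ over the owners
gives
\[
Z_\omega=\tfrac14(s+L+Q),\qquad
L=\sum_{v,\sigma}d(v,\sigma)\varphi_\omega(v,\sigma),
\]
where $Q$ is the sum, over the owners, of the product of their two signs.

We first bound $Q$. Write $Q=\sum_{u,v}Q_{uv}$ according to the pair of vertices,
so that $|Q_{uv}|\le s/K^2$. Distinct terms are orthogonal: negating
$f(v',\cdot)$ at a vertex $v'$ that occurs in just one of them negates their
product. So $\E Q^2\le s^2/K^2$, and
\begin{equation}\label{eq:quad}
\E[\,|Q|\mid T\,]\le(s/K)\sqrt{2/\beta}\le sK^{-7/8}.
\end{equation}

Now put $D=\sum_{v,\sigma}d(v,\sigma)^2$ and $D^*=2s^2/K$. Give every vertex its
most frequent label. This labeling violates at least $\gamma K^2$ relations, and
each owner of a violated relation disagrees with it at one of her two vertices.
Hence $\sum_v\max_\sigma d(v,\sigma)\le2s-\gamma s$, which gives
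$D\le(1-\gamma/2)D^*$.

Given $\theta$, the variable $L$ is a weighted sum of independent uniform signs,
whose weights arise by merging the labels that collide. Let $D_\theta$ be the sum
of the squared weights. Then $D\le D_\theta\le D^*$ and
$\E[D_\theta-D]\le D^*/K$. Take $\lambda=2tK/s$, so that
$\lambda^2D^*/2=\Lambda$. We use $\cosh x\le e^{x^2/2}$, and
$e^{\Lambda x}\le1+e^\Lambda x$ for $x\in[0,1]$, to get
\[
\E e^{-\lambda L}\le\E e^{\Lambda D_\theta/D^*}
\le e^{\Lambda D/D^*}(1+e^\Lambda/K)\le2e^{(1-\gamma/2)\Lambda}.
\]
By Jensen's inequality and~\eqref{eq:beta},
\[
\lambda\,\E[-L\mid T]\le\ln\frac{\E e^{-\lambda L}}{\beta/2}
\le(1-\gamma/2)\Lambda+\ln(4/\beta)\le2\Lambda(1-\gamma/8).
\]
Since $2\Lambda/\lambda=4st$, this and~\eqref{eq:quad} yield
\[
\E[Z_\omega\mid T]\ge s/4-st+\gamma st/8-sK^{-7/8}.
\]
Finally, $b\le s/4-st+st^2$, and $t^2+K^{-7/8}\le\gamma t/40$ for large $K$.
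\end{proof}

Fix any allocation $\Phi$. Let $\mu$ be the number of empty houses outside $X$,
so that exactly $s+\mu$ houses of $X$ are allocated. Call an owner $o$
\emph{stray} if her house is outside $X_o$. Call a tester for $\omega$
\emph{stray} if her house is outside $E\cup U_\omega\cup C$. Let $r$ be the
number of stray agents. Extend the houses of the non-stray owners to a selection,
which defines $Z_\omega$.

\begin{claim}\label{cl:structure}
The allocation $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] The guards can be ordered so that the $i$th has envy at least
$\min\{i-1,s+\mu\}$.
\item[(b)] At least $r$ agents among the keepers and strays have envy at least
$6s-\mu$.
\item[(c)] At most $\mu+r$ guards hold houses in $X$, and at least $|C|-\mu-r$
testers hold houses in $C$.
\item[(d)] A tester for $\omega$ who holds a house in $C$ has envy at least
$s-b+Z_\omega-\mu-r$.
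\end{enumerate}
\end{claim}

\begin{proof}
For (a), list the guards who hold houses in $X$ first, by their common order on
$X$. Each of them envies her predecessors. Every other guard envies all $s+\mu$
holders of houses in $X$.

For (b), at least $r$ of the $6s+r$ keepers and strays hold a house outside $F$.
Each of them envies all holders of houses in $F$.

For (c), let $r_1$ be the number of stray owners. At most $\mu+r_1$ houses of $X$
are held by guards or testers. A tester outside $C$ is in $E$, in $X$, or stray.
So there are at most $|E|+(\mu+r_1)+(r-r_1)$ such testers.

For (d), the tester envies at least $|E|+|F_0|-\mu=s-b-\mu$ agents in
$E\cup F_0$, and at least $Z_\omega-r$ agents in $U_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ehalb}]
Suppose that the system is $\gamma$-far and that
$\kappa^\dagger(\Phi)\le s+\Gamma/3$. We use Claim~\ref{cl:structure}. Part (a)
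gives $\mu\le\Gamma/3$, and then part (b) gives $r=0$. By part (c), at least
$|C|-\Gamma/3\ge|C|/2$ testers hold houses in $C$. By Claim~\ref{cl:tail}, one of
them has $Z_\omega\ge b+\Gamma$. By part (d), her envy is at least
$s+2\Gamma/3$, which is a contradiction. Hence $\kappa^\dagger(\I)>s+\Gamma/3$.

Since $|\Omega|=s/(2K^2)\le\Gamma/12$, this bound exceeds the one in
Claim~\ref{cl:yes} by at least $\Gamma/4$. Choose
$\Lambda=\lfloor\frac18\ln K\rfloor$. The gap is then at least
$c_2n\sqrt{(\ln K)/K}$ for a constant $c_2>0$. For small $\eps$, put
$K=\lfloor\frac14c_2^2\,\eps^{-2}\ln(1/\eps)\rfloor$. Then
$\ln K\ge\ln(1/\eps)$, so the gap is at least $2\eps n$.

An algorithm as in the theorem would therefore distinguish satisfiable systems
from $\gamma$-far ones. As $m=O(M^3)$, it would do so in time $O(M^{c_1K})$ if
$c$ is small enough. This contradicts Lemma~\ref{lem:csp}.
\end{proof}

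\subsection{Parameterized Results for EHA}

For binary valuations, the kernel of Proposition~\ref{prop:kernel} lets us remove
$\eps$ from the exponent of $m$.

\begin{lemma}\label{lem:pairwise}
Let the valuations be binary and $q\le n\le m\le2n$. In time $2^qm^{O(1)}$ one
can list vectors $d\in\mathbb Q^A$ such that, for every $S\subseteq H$, one of
them satisfies $\sum_a(d_a-|S\cap\cP(a)|)^2\le4n^3/q$.
\end{lemma}

\begin{proof}
Embed $H$ in $\mathbb Z_p$ for a prime $p\in[m,2m]$. For all
$u,v\in\mathbb Z_p$ and $J\subseteq\{1,\dots,q\}$, list the vector with entries
$d_a=\frac pq|\{i\in J:u+iv\in\cP(a)\}|$. Take $u,v$ uniformly at random and
$J=\{i:u+iv\in S\}$. The points $u+iv$ are uniform and pairwise independent. So
$d_a$ has mean $|S\cap\cP(a)|$ and variance at most $p^2/(4q)\le4n^2/q$.
\end{proof}

\begin{theorem}\label{thm:ehabin}
For binary valuations, an allocation with
$\kappa^\dagger(\Phi)\le\kappa^\dagger(\I)+\eps n$ can be computed in time
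$2^{O(\eps^{-4})}m^{O(1)}$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/6$ and $q=\lceil4\eta^{-4}\rceil$. By
Proposition~\ref{prop:kernel}, we may assume that $m\le2n$. We may also assume
that $q\le n$ and $\rho(n)\le\eta n$, since otherwise we can solve the instance
exactly within the time bound.

Let $\Psi$ be optimal and $S=\Psi(A)$. By trying all possibilities and keeping
the best result, we may assume that we know $k=\kappa^\dagger(\I)$ and the vector
$d$ that Lemma~\ref{lem:pairwise} provides for $S$. At most $\eta^2n$ agents have
$\bigl|d_a-|S\cap\cP(a)|\bigr|>\eta n$. Let $A_0$ be the set of these agents.
Call $a$ \emph{heavy} if $d_a>k+\eta n$. A heavy agent outside $A_0$ likes more
than $k$ houses of $S$, so $\Psi$ satisfies her.

We minimize $\sum_{a\text{ heavy}}\sum_{h\notin\cP(a)}x_{ah}$ over fractional
allocations $x$ and vectors $e\ge0$, subject to $\sum_ae_a\le\eta^2n$ and
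\[
y(\cP(a))\le k+2\eta n+ne_a\qquad\text{for every agent $a$ who is not heavy.}
\]
The allocation $\Psi$ with $e=\mathbf 1_{A_0}$ shows that the value is at most
$\eta^2n$. Round an optimal solution to $\Phi_1$ by Lemma~\ref{lem:round}. The
lemma controls the sets $\cP(a)$, since each is an upper set or all of $H$.

Let $T$ be the set of agents who have $|\cP(a)|>k+2\eta n$ and are either heavy
or have $e_a>\eta$. Each of $\Psi$ and $\Phi_1$ satisfies all but at most
$2\eta n$ agents of $T$.

We claim that all of $T$ can be satisfied at once. Otherwise, Hall's theorem
gives $Z\subseteq T$ with $|\cP(Z)|<|Z|$. Since
$|\cP(Z)\cap S|\ge|Z|-2\eta n$, fewer than $2\eta n$ houses of $\cP(Z)$ lie
outside $S$. So every agent of $Z$ likes more than $k$ houses of $S$, and is
satisfied by $\Psi$. This contradicts $|\cP(Z)|<|Z|$.

Start from the agents of $T$ that $\Phi_1$ satisfies, together with their houses.
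At most $2\eta n$ augmenting paths extend this to a matching that satisfies all
of $T$, and each path brings in one more house. Give the agents outside $T$
unused houses of $\Phi_1(A)$. The resulting allocation uses at most $2\eta n$
houses outside $\Phi_1(A)$.

The agents of $T$ are envy-free. Any other agent either likes at most
$k+2\eta n$ houses, or has $y(\cP(a))\le k+3\eta n$. In both cases, her envy is
at most $k+3\eta n+\rho(n)+2\eta n\le k+\eps n$.
\end{proof}

\section{Utilitarian House Allocation}\label{sec:uha}

\subsection{An Approximation Scheme for UHA}

Theorem~\ref{thm:main} applies to UHA with $w_a(h,k)=-k$. Here, however, the
estimates only need to be accurate on average, which saves a logarithm.

\begin{theorem}\label{thm:uha}
For a computable function $f$, one can compute in time
$f(\eps)\,m^{O(\eps^{-2})}$ an allocation $\Phi$ with
$\kappa^\star(\Phi)\le\kappa^\star(\I)+\eps n^2$.
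\end{theorem}

\begin{proof}
If $\rho(n)>\eps n/2$, use Theorem~\ref{thm:fpt}. Otherwise, let
$q=\lceil64\eps^{-2}\rceil$. For every sequence $R$ of $q$ houses, minimize
\[
\sum_{a,h}x_{ah}\,\est_R(a,h)+\sum_ae_a
\]
over fractional allocations $x$ and vectors $e\ge0$, subject to
$y(B_a(h))\le\est_R(a,h)+e_a$ for all $a$ and $h$. Round with the weights
$-\est_R$. Each agent then has envy at most $\est_R(a,\Phi(a))+e_a+\rho(n)$. So
the total envy exceeds the value of the program by at most $\eps n^2/2$. We
return the best allocation found.

Let $\Psi$ be optimal, and let $e_a$ be the largest error of $\est_R(a,\cdot)$
with respect to $S=\Psi(A)$. For $R$ drawn at random from $S$,
integrating~\eqref{eq:dkw} gives $\E e_a\le n\sqrt{\pi/(2q)}\le\eps n/4$. So some
$R$ has $\sum_ae_a\le\eps n^2/4$. For this $R$, the pair $(\Psi,e)$ is feasible,
and its value is at most
$\kappa^\star(\I)+2\sum_ae_a\le\kappa^\star(\I)+\eps n^2/2$.
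\end{proof}

\subsection{Hardness Results for UHA}

\begin{theorem}\label{thm:uhalb}
Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed
$\eps$, no algorithm running in time $O(m^{c\,\eps^{-2}})$ finds an allocation
with $\kappa^\star(\Phi)\le\kappa^\star(\I)+\eps n^2$ for all instances with
strict rankings.
\end{theorem}

\begin{proof}
We use the construction of Section~\ref{sec:eha} with $\Lambda=\Lambda_0$. Then
$\beta\ge4e^{-2\Lambda_0}$ is bounded below by a constant. We show that if the
system is $\gamma$-far, then every allocation satisfies
\begin{equation}\label{eq:total}
\kappa^\star(\Phi)\ge6s^2+|C|(s+\Gamma).
\end{equation}
If $\mu>s$, then by Claim~\ref{cl:structure}(a) at least $4s$ guards have envy at
least $2s$. The total envy is then at least $8s^2$, which
implies~\eqref{eq:total}. So let $\mu\le s$. We bound the envy of three disjoint
groups by Claim~\ref{cl:structure}.
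\begin{itemize}
\item By (c), the guards contribute at least
$(6s-\mu-r)(s+\mu)\ge6s^2+6s\mu-2s(\mu+r)$.
\item By (b), the keepers and strays contribute at least $5sr$.
\item By (c), adding at most $\mu+r$ testers to those who hold houses in $C$
gives a set of exactly $|C|$ testers. By Claim~\ref{cl:tail}, the terms
$s-b+Z_\omega$ over this set add up to at least $|C|(s+\Gamma)$. Each term is at
most $2s$. So by (d), the testers in $C$ contribute at least
$|C|(s+\Gamma)-2s(\mu+r)-\frac s2(\mu+r)$.
\end{itemize}
The sum is at least $6s^2+|C|(s+\Gamma)+\frac32s\mu+\frac12sr$, which
proves~\eqref{eq:total}.

The bound in~\eqref{eq:total} exceeds the one in Claim~\ref{cl:yes} by
$\frac s2(\beta\Gamma-|\Omega|)\ge s\beta\Gamma/4$. This is at least
$c_3n^2/\sqrt K$ for a constant $c_3>0$. With
$K=\lfloor\frac14c_3^2\,\eps^{-2}\rfloor$, the gap is at least $2\eps n^2$. As
before, an algorithm with a small enough $c$ would contradict
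Lemma~\ref{lem:csp}.
\end{proof}

Together with Theorem~\ref{thm:fpt}, a polynomial-time algorithm with error
$o(n)$ for EHA, or $o(n^2)$ for UHA, would achieve every fixed $\eps$ with the
same exponent. So under Gap-ETH, Theorems~\ref{thm:ehalb} and~\ref{thm:uhalb}
rule out such algorithms.

\subsection{Parameterized Results for UHA}

\begin{theorem}\label{thm:uhabin}
For binary valuations, an allocation with
$\kappa^\star(\Phi)\le\kappa^\star(\I)+\eps n^2$ can be computed in time
$2^{O(\eps^{-4})}m^{O(1)}$.
\end{theorem}

\begin{proof}
Let $q=\lceil64\eps^{-2}\rceil$. By Proposition~\ref{prop:kernel}, we may assume
that $m\le2n$, $q\le n$ and $\rho(n)\le\eps n/2$. Run the algorithm of
Theorem~\ref{thm:uha} with the vectors $d$ of Lemma~\ref{lem:pairwise} in place
of the sequences $R$. The estimate for $(a,h)$ is $0$ if $h\in\cP(a)$, and $d_a$
otherwise. By the Cauchy--Schwarz inequality, some $d$ has
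$\sum_ae_a\le2n^2/\sqrt q\le\eps n^2/4$. This is all that the earlier proof needs.
\end{proof}

\section{Price of Fairness}\label{sec:pof}

Suppose that the preferences come from rational utilities $u_a$, and let
$SW(\Phi)=\sum_au_a(\Phi(a))$. Madathil et al.~\cite{MMS} showed that minimizing
envy can cost a factor of $\Theta(n)$ in welfare. A planner may therefore want to
limit envy and maximize welfare within the limits. Our scheme does this with no
loss of welfare.

\begin{corollary}\label{cor:welfare}
Given integers $(k_a)_{a\in A}$, one can compute in time
$m^{O(\eps^{-2}\log(1/\eps))}|\I|^{O(1)}$ an allocation $\Phi$ with the following
property. If $\Psi$ is any allocation with $\kappa_\Psi(a)\le k_a$ for all $a$,
then $SW(\Phi)\ge SW(\Psi)$ and $\kappa_\Phi(a)\le k_a+\eps n$ for all $a$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $w_a(h,j)=u_a(h)$ for $j\le k_a$ and
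$w_a(h,j)=-\infty$ for $j>k_a$.
\end{proof}

Taking all $k_a$ equal to $k$, for $k=0,\dots,n-1$, gives the list of allocations
described in the introduction.

\section{Conclusion}

Maximum and total envy admit additive approximation schemes for arbitrary
preferences, and under Gap-ETH we have determined the best exponent for each up
to a constant factor. The constants in our exponents are large, so these results
are theoretical. Several questions remain. We do not know whether OHA has an
additive scheme for binary valuations, or whether the factor $2^{O(n^2)}$ in
Theorem~\ref{thm:fpt} can be improved. It would also be useful to have a version
of Corollary~\ref{cor:welfare} with a budget on total envy in place of individual
limits.

\end{document}
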